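# Two Gated Gaussian Processes Learn State-Dependent Noise in Closed Loop at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menner and Berntorp learn unknown dynamics and their state-dependent noise with two interdependent Gaussian processes (GPs). They prove that their iteration converges in the limit where the kernel matrix is the identity. This paper gives a one-pass variant and proves that it learns both functions for arbitrary kernels, under any causal controller, and with a full noise covariance matrix. Suppose that the mean and the covariance lie in the reproducing kernel Hilbert spaces of the two GPs, and that the standardized noise obeys a known fourth-moment bound. Measure the squared prediction error relative to the true local noise, and cap it at one per step. Its expected sum is then at most a constant times the squared norm of the two functions plus the information gain of an oracle that knows the noise covariance of every sample. The constant depends only on the fourth-moment bound, and the rate cannot be improved in general. The result tolerates small model mismatch. For an exact model with a known norm bound, it also yields uniform confidence bands and certified chance constraints. With Gaussian noise and an exact planner, it gives square-root regret for episodic chance-constrained control.

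## I. Introduction

A controller that enforces chance constraints must know where the system will move and how widely the outcome will scatter. GP regression is a standard model for the first quantity [2]. Menner and Berntorp [1] add a second GP for the state-dependent noise. Their simulations suggest that the pair learns which samples to trust, approaches a GP that is told the noise, and improves chance-constrained control. This paper proves guarantees of this kind for a modified algorithm, with data generated by the controlled system itself.

### A. Motivating Example

Let the state cycle through $\{0,1,2\}$. Let the mean be known, and let the noise be Gaussian with variance $\sigma^2+x$, where $\sigma$ is small. Fit the squared residuals with the kernel $1+xx'$, giving all samples equal weight as in [1]. For a large sample size $N$, the estimate at $x=0$ combines the three group averages with weights close to $5/6$, $1/3$ and $-1/6$. Its standard deviation is of order $N^{-1/2}$, however small $\sigma$ is. The noise at the quiet state is therefore not resolved until $N$ is of order $\sigma^{-4}$.

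The remedy is to weight the squared residuals, but the correct weights depend on the unknown noise. If the mean is also unknown, its error contaminates the residuals, and the joint likelihood is not concave. The algorithm below resolves this circularity from a cold start. In the example, the expected number of steps at which it misjudges the variance by a factor of two is $O(\log(N/\sigma))$.

### B. Contributions and Algorithmic Realization

We keep the terminology of [1]: a *posterior-GP* learns the mean, and a *prior-GP* learns the noise from squared residuals. Each sample is processed once, with two safeguards. First, the working noise covariance is raised whenever a sample would have too much leverage. Second, a sample that would move the estimates too far is rejected, and the uncertainty of both GPs is *increased*. This increase pays for the bias caused by rejection. It gives the coupled recursion a global quadratic Lyapunov function.

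All upper bounds below use the fourth-moment condition of Assumption 1.

1. Theorem 1 bounds the cumulative relative error of both GPs linearly in the oracle information gain, for exact or slightly mismatched models. It needs no excitation condition, and the algorithm is given no bound on the noise level. The constant is independent of the output dimension and of the conditioning of the noise. Proposition 1 gives a matching lower bound on a family of examples.
2. For an exact model with a known norm bound, Theorem 2 gives confidence bands for both functions at all states. The underlying standard deviations are at most $1+\eta$ times those of an oracle that loses a controlled number of samples.
3. Theorem 3 turns these results into guarantees on constraint violations, constraint tightening and regret.

We make no claim about the original iteration in [1].

### C. Related Works

*GPs with input-dependent noise.* Two-GP models go back to [3]. They are fitted by sampling [3] or by alternating updates [1], [4], [5]. Posterior expressions are derived in [6] and used for chance-constrained tracking. The formulation in [7] is convex, but it models the natural parameters rather than the mean and the variance. The theorem in [1] concerns the iterates on a fixed data set, not their accuracy.

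*Regression with unknown noise levels.* Reweighted regression on squared residuals is classical [8]. The closest finite-sample result is [9], which obtains near-optimal rates by alternating between mean and noise estimates. It assumes independent Gaussian regressors and a rank-one quadratic variance, and its use of that structure is not subsumed here. Online prediction of a scalar signal and its variance is studied in [10]. Without a model for the variances, the known-noise rate is unattainable in general [11].

*Closed-loop data.* The confidence bounds in [12]–[14] take a noise bound as an input, and the regret bound in [15] assumes constant isotropic Gaussian noise. The closest sequential method is [16]. It weights samples by upper confidence bounds on the variance, for bounded scalar responses in finite dimension. Bayesian mixtures give cumulative Hellinger bounds for general model classes [17]. They require a known likelihood and, here, integration over a posterior that is not log-concave. We are not aware of an earlier closed-form recursion with the guarantee of Theorem 1, even for scalar Gaussian noise.

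*Borrowed tools.* The Lyapunov function and the log-determinant argument come from recursive least squares [12], [18]. Leverage-dependent weights appear in [16], and leverage-scaled truncation in [19]. Validation gates [20] and covariances that grow after a surprising measurement [21] are known in filtering. Theorem 2 uses an online-to-confidence-set conversion [22], and Theorem 3(c) uses optimism as in [15]. The new step is the drift inequality for the coupled GPs in Lemma 2.

### D. Preliminaries and Notation

The space $\mathbf S^m$ of symmetric matrices carries the Frobenius norm $\|\cdot\|_F$. We write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. The Euclidean norm on $\mathbf R^m$ and on $\mathbf R^m\oplus\mathbf S^m$ is $|\cdot|$, and $\|\vartheta\|_A^2=\langle\vartheta,A\vartheta\rangle$. Determinants are taken only of operators that differ from the identity by finite rank. The letter $C$ denotes positive constants that depend only on the number $\kappa$ in Assumption 1.

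## II. Problem Statement

### A. Stochastic Control Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k)+B\big(h(x_k,u_k)+\Sigma(x_k,u_k)^{1/2}\xi_k\big).$$
The function $f$ and the matrix $B$ are known, and $B$ has full column rank $m$. The functions $h$ and $\Sigma\succ0$ are unknown. As an argument of a function, $x_k$ will stand for the pair $(x_k,u_k)$. Each transition reveals
$$y_k=B^+\big(x_{k+1}-f(x_k)\big)=h(x_k)+\Sigma_k^{1/2}\xi_k,\qquad \Sigma_k:=\Sigma(x_k).$$

Let $\mathcal F_{k-1}$ be the information available just before $y_k$ is drawn, including the current state and input. Write $\mathrm E_k$ and $\mathrm{Var}_k$ for moments conditional on $\mathcal F_{k-1}$. The regressors may depend on the past in any way, so feedback and resets are both allowed.

**Assumption 1.** For a known $\kappa$, and for all $k$ and $Z\in\mathbf S^m$,
$$\mathrm E_k\xi_k=0,\qquad \mathrm E_k\xi_k\xi_k^T=I,\qquad \mathrm{Var}_k(\xi_k^TZ\xi_k)\le\kappa\|Z\|_F^2 .$$

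Gaussian noise satisfies this with $\kappa=2$ in every dimension. For $m=1$ it is a kurtosis bound. The shape of the noise distribution may change with the state.

### B. Gaussian-Process Regression

Let $\mathcal H_1$ and $\mathcal H_2$ be reproducing kernel Hilbert spaces of functions with values in $\mathbf R^m$ and $\mathbf S^m$, and put $\mathcal H=\mathcal H_1\oplus\mathcal H_2$. Fix any $\Sigma_0\in\mathbf S^m$. An element $\theta=(\theta_1,\theta_2)$ of $\mathcal H$ represents the mean $\theta_1$ and the covariance $\Sigma_0+\theta_2$. Its *mismatch* $\nu_k\ge0$ is defined by
$$\nu_k^2=\big|\Sigma_k^{-1/2}(\theta_1(x_k)-h(x_k))\big|^2+\big\|\Sigma_k^{-1/2}(\Sigma_0+\theta_2(x_k))\Sigma_k^{-1/2}-I\big\|_F^2 .$$
The model is *exact* if $\theta=(h,\Sigma-\Sigma_0)$ belongs to $\mathcal H$.

Before seeing $y_k$, a learner predicts a mean $\hat h_{k-1}(x_k)$ and a covariance $W_k\succ0$. Its error is
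$$\mathrm{err}_k=\min\Big\{1,\ \big|\Sigma_k^{-1/2}(\hat h_{k-1}(x_k)-h(x_k))\big|^2+\big\|\Sigma_k^{-1/2}W_k\Sigma_k^{-1/2}-I\big\|_F^2\Big\}.$$
This criterion demands high accuracy in quiet states and in quiet directions. For Gaussian noise, it controls the squared Hellinger distance between the predicted and the true transition.

For $W\succ0$, define the whitened evaluation operator
$$M_k(W)\vartheta=\Big(W^{-1/2}\vartheta_1(x_k),\ \tfrac12W^{-1/2}\vartheta_2(x_k)W^{-1/2}\Big).$$
If $W\preceq cW'$ with $c\ge1$, then $\|W'^{-1/2}W^{1/2}\|_{\rm op}^2\le c$, and hence
$$M_k(W')^*M_k(W')\preceq c^2M_k(W)^*M_k(W).\tag{1}$$

An oracle that knows the noise would use $M_k^\circ=M_k(\Sigma_k)$. Its precision operator and information gain are
$$A_k^\circ=I+\sum_{i\le k}M_i^{\circ*}M_i^\circ,\qquad \Gamma_k=\log\det A_k^\circ .$$
For $m=1$, with kernel matrices $\boldsymbol K_1,\boldsymbol K_2$ and $\boldsymbol\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_k)$, this reads
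$$\Gamma_k=\log\det(I+\boldsymbol\Sigma^{-1}\boldsymbol K_1)+\log\det(I+\tfrac14\boldsymbol\Sigma^{-2}\boldsymbol K_2).$$
We call $\|\theta\|^2+\Gamma_N$ the *oracle rate*. The goal is to attain it without knowing $\Sigma$.

## III. Mathematical Formulation of the Gated Gaussian Processes

The learner stores an estimate $\hat\theta_k=(\hat h_k,\hat g_k)$ and a block-diagonal precision operator $A_k$ on $\mathcal H$. The two blocks are the two GPs.

### A. Posterior-GP

The posterior-GP treats $y_k$ as a measurement of $h(x_k)$ with noise covariance $W_k$. Its innovation is $r_k=y_k-\hat h_{k-1}(x_k)$.

### B. Prior-GP

The prior-GP treats $r_kr_k^T-\Sigma_0$ as a measurement of $\Sigma_k-\Sigma_0$. For $m=1$, it assigns this measurement the noise variance $4W_k^2$. Its current estimate of $\Sigma_k$ is
$$G_k=\Sigma_0+\hat g_{k-1}(x_k),$$
which need not be positive definite. The whitened innovations of the two GPs form
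$$\zeta_k=\Big(W_k^{-1/2}r_k,\ \tfrac12W_k^{-1/2}(r_kr_k^T-G_k)W_k^{-1/2}\Big).$$

### C. Recursive Algorithm

Let $S_k(W)=M_k(W)A_{k-1}^{-1}M_k(W)^*$. We call its trace the *leverage* of sample $k$.

> **Algorithm 1.** The parameters are an inflation factor $b\ge1$ and a leverage cap $0<\varepsilon\le1/(2b)$. Start from $\hat\theta_0=0$ and $A_0=I$. For $k=1,2,\dots$:
>
> 1. If $G_k\succ0$ and $\operatorname{tr}S_k(G_k)\le\varepsilon$, set $W_k=G_k$. Otherwise, find $\tau>0$ by bisection such that $W_k=G_k+\tau I\succ0$ and $\varepsilon/2\le\operatorname{tr}S_k(W_k)\le\varepsilon$.
> 2. Predict $\hat h_{k-1}(x_k)$ and $W_k$. Put $M_k=M_k(W_k)$, $S_k=S_k(W_k)$ and $\ell_k=\operatorname{tr}S_k$.
> 3. Observe $y_k$ and compute $J_k=\langle\zeta_k,S_k\zeta_k\rangle$.
> 4. If $J_k\le1$, *accept*: set $A_k=A_{k-1}+M_k^*M_k$ and $\hat\theta_k=\hat\theta_{k-1}+A_k^{-1}M_k^*\zeta_k$.
> 5. If $J_k>1$, *reject*: set $A_k=A_{k-1}-bM_k^*M_k$ and $\hat\theta_k=\hat\theta_{k-1}$.

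**Remark 1 (Computation).** Line 4 is the ordinary GP update for each block. With $a=1$ on acceptance and $a=-b$ on rejection,
$$A_k^{-1}=A_{k-1}^{-1}-aA_{k-1}^{-1}M_k^*(I+aS_k)^{-1}M_kA_{k-1}^{-1}.$$
Only kernel evaluations are needed. For fixed $m$, step $k$ takes $O(k^2)$ arithmetic operations and one scalar root search.

**Remark 2 (Role of the inflation).** A gate alone can lock the algorithm. Take a single state, $m=1$, $\xi_k=\pm1$ and a very large $\Sigma$. With $b=0$, every sample would be rejected and nothing would ever change.

## IV. Theoretical Properties of the Algorithm

There are positive constants $b$, $\varepsilon_0$ and $\nu_0\le1/4$, depending only on $\kappa$, for which the following statements hold. They are fixed in the Appendix. Throughout this section, Assumption 1 holds, $\varepsilon\le\varepsilon_0$, and $\theta\in\mathcal H$ is any deterministic element with $\nu_k\le\nu_0$ almost surely for all $k\le N$.

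Define the whitened error $d_k=(e_k,X_k/2)$ by
$$e_k=W_k^{-1/2}\big(h(x_k)-\hat h_{k-1}(x_k)\big),\qquad X_k=W_k^{-1/2}(\Sigma_k-G_k)W_k^{-1/2}.$$
Let $n_k$ be the number of rejections up to time $k$, and put
$$V_k=\|\theta-\hat\theta_k\|_{A_k}^2,\qquad \mathcal E_k=V_k+n_k+\tfrac14\sum_{i\le k}|d_i|^2 .$$

The argument has three steps. Lemma 1 bounds the prediction error by $d_k$ and the leverage. Lemma 2 shows that $\mathcal E_k$ grows only through leverage and mismatch. Lemma 3 bounds the total leverage by the oracle information gain and a small multiple of $\mathcal E_k$. Complete proofs are in the Appendix.

**Lemma 1.** *Algorithm 1 is well defined, $M_k^*M_k\preceq\ell_kA_{k-1}$, and*
$$\mathrm{err}_k\le16|d_k|^2+2\ell_k/\varepsilon .$$

**Lemma 2.** *There are constants $C_1\ge1$ and $c_2\in(0,1]$, depending only on $\kappa$, such that the following hold.*

*(a) $\mathrm E_k[\mathcal E_k-\mathcal E_{k-1}]\le C_1(\ell_k+\nu_k^2)$.*

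*(b) If $\nu_k=0$ and $\lambda>0$ satisfies $\lambda(b\varepsilon V_{k-1}+2\sqrt{V_{k-1}}+1)\le c_2$, then*
$$\mathrm E_k\exp\big(\lambda(\mathcal E_k-\mathcal E_{k-1})\big)\le\exp(\lambda C_1\ell_k).$$

*Proof (sketch).* An error in the mean inflates the squared innovations. This harms the prior-GP only in directions where it already overestimates the noise. In those directions the whitened error is at most one, so the progress of the posterior-GP covers the harm. The gate removes a term that is quartic in the error of the mean. The bias it introduces is controlled by the rejection probability and offset by Line 5.

**Lemma 3.** *On every sample path, $\sum_{i\le k}\ell_i\le18\Gamma_k+5b\varepsilon\,\mathcal E_k$.*

*Proof (sketch).* The operators $A_k$ are not monotone, so we track the determinant of $(A_k+A_k^\circ)/2$.

**Theorem 1 (Oracle rate).** *Under the conditions of this section, for all kernels, every causal controller and every $N$,*
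$$\mathrm E\sum_{k\le N}\mathrm{err}_k\le C\Big(\|\theta\|^2+\varepsilon^{-1}\mathrm E\,\Gamma_N+\mathrm E\sum_{k\le N}\nu_k^2\Big).\tag{2}$$
*In particular, for an exact model and $\varepsilon=\varepsilon_0$,*
$$\mathrm E\sum_{k\le N}\mathrm{err}_k\le C\big(\|h\|_{\mathcal H_1}^2+\|\Sigma-\Sigma_0\|_{\mathcal H_2}^2+\mathrm E\,\Gamma_N\big).$$

The algorithm uses neither $N$ nor $\|\theta\|$. The size and conditioning of the noise enter this bound only through $\|\theta\|$ and $\Gamma_N$. The next statement shows that the rate is necessary for each GP separately.

**Proposition 1 (Lower bound).** *Let $m=1$, $\Sigma_0=2$, and let the noise be Gaussian. Let $x_k$ cycle $n$ times through $p$ states, so that $N=pn$. Let one of $\mathcal H_1,\mathcal H_2$ be $\{0\}$, and let the other have the kernel $\mathbf 1\{x=x'\}$. Then, for every learner, there is an exact model with*
$$\mathrm E\sum_{k\le N}\mathrm{err}_k\ge\frac{p\log(1+n)}{90}\ge\frac{\|\theta\|^2+\Gamma_N}{270}.$$

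To obtain guarantees at states that were not visited, fit two ordinary GPs to the stored predictions:
$$\bar\theta_k=(\bar h_k,\bar g_k)=\arg\min_{\vartheta\in\mathcal H}\ \|\vartheta\|^2+\sum_{i\le k}|M_i(\vartheta-\hat\theta_{i-1})|^2,\qquad \bar A_k=I+\sum_{i\le k}M_i^*M_i .\tag{3}$$
For $\phi\in\mathcal H$, the posterior standard deviation of $\langle\phi,\cdot\rangle$ is $s_k(\phi)=\|\phi\|_{\bar A_k^{-1}}$. The functionals of interest are $w^T\vartheta_1(x)$ and $w^T\vartheta_2(x)w$, for any state $x$ and direction $w$. For a set $\mathcal I$ of sample indices, let $s^\circ_{k,\mathcal I}(\phi)$ be the corresponding quantity for the oracle precision $I+\sum_{i\le k,\,i\notin\mathcal I}M_i^{\circ*}M_i^\circ$.

**Theorem 2 (Confidence bands).** *Let Assumption 1 hold, and let the model be exact with $\|\theta\|\le\rho$. Fix $N$ and $\delta\in(0,1]$, and set*
$$L=1+\log\frac{\log_2(4N)}{\delta},\qquad \varepsilon=\frac{\varepsilon_0}{L},\qquad D_k=\rho^2+L^2+\Gamma_k .$$
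*Define the computable radius $\beta_k^2=C_\beta(\rho^2+L^2+\sum_{i\le k}\ell_i)$, where $C_\beta\ge1$ depends only on $\kappa$. With probability at least $1-\delta$, the following hold for all $k\le N$.*

*(a) $\beta_k^2\le CD_k$ and $\sum_{i\le k}\mathrm{err}_i\le CLD_k$.*

*(b) $\|\theta-\bar\theta_k\|_{\bar A_k}\le\beta_k$. Hence $|\langle\phi,\theta-\bar\theta_k\rangle|\le\beta_ks_k(\phi)$ for all $\phi$.*

*(c) For every $\eta\in(0,1)$, there is a set $\mathcal I$ of at most $CLD_k/\eta^2$ samples such that $s_k(\phi)\le(1+\eta)\,s^\circ_{k,\mathcal I}(\phi)$ for all $\phi$.*

Part (c) makes precise the claim that the GPs learn which samples to trust. Note that the radius $\beta_k$ involves the complexity of both functions.

## V. Examples and Application

### A. Illustrative Estimation Examples

*Basis functions.* If $\dim\mathcal H=p$, concavity of the logarithm gives
$$\Gamma_N\le p\log\Big(1+\frac1p\sum_{k\le N}\operatorname{tr}M_k^{\circ*}M_k^\circ\Big).$$
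This covers linear systems with additive and multiplicative noise, whose covariance is quadratic in the state and the input.

*Radial basis function kernels.* Model each entry with the kernel used in [1], at any length scale. Suppose that the regressors stay in a compact subset of $\mathbf R^n$ on which $\Sigma\succeq\sigma^2I$, with $\sigma\le1$. By (1), each sample counts for at most $\lceil\sigma^{-4}\rceil$ samples with unit noise. The information gain of $T$ such samples is $O(\log^{n+1}T)$ [23]. For an exact model, Theorem 1 therefore gives
$$\mathrm E\sum_{k\le N}\mathrm{err}_k=O\big(\|\theta\|^2+\log^{n+1}(2N/\sigma)\big),$$
with a constant that also depends on $m$, the set and the length scale.

Now let $h$ and $\Sigma\succ0$ be merely continuous on this set, like the piecewise linear variance in the control example of [1]. The kernel's Hilbert space is dense in the continuous functions [24], so the mismatch can be made uniformly as small as desired. Then (2) gives $N^{-1}\mathrm E\sum_{k\le N}\mathrm{err}_k\to0$.

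### B. Application to Stochastic Control

Fix a risk level $\alpha\in(0,1/2]$. We consider three ways of using the model.

*Certainty equivalence.* The controller chooses inputs whose one-step violation probability is at most $\alpha$ under $y_k\sim\mathcal N(\hat h_{k-1}(x_k),W_k)$. The constraint set may be any Borel set.

*Certified tightening.* Consider a constraint $a^Tx_{k+1}\le a_0$ with $w=B^Ta\ne0$, and put $\sigma_k^2=w^T\Sigma_kw$. It holds with conditional probability at least $1-\alpha$ if
$$a^Tf(x_k)+t_k\le a_0,\qquad t_k=w^Th(x_k)+q\sigma_k .$$
Here $q$ is the standard normal $(1-\alpha)$-quantile for Gaussian noise. In general, $q=\sqrt{(1-\alpha)/\alpha}$ suffices by Cantelli's inequality. The controller replaces $t_k$ by
$$t_k^+=w^T\bar h_{k-1}(x_k)+\beta_{k-1}s^h_k+q\sqrt{\big[w^T(\Sigma_0+\bar g_{k-1}(x_k))w+\beta_{k-1}s^g_k\big]_+},$$
where $s_k^h$ and $s_k^g$ are the values of $s_{k-1}$ at the functionals $w^T\vartheta_1(x_k)$ and $w^T\vartheta_2(x_k)w$.

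*Optimistic planning.* The system runs for $K$ episodes of $H$ steps from a fixed initial state, so that $N=KH$. A trajectory has a known measurable cost in $[0,1]$, and $\mathcal V$ is a known set of violating trajectories. Let $c^\star$ be the infimum of the expected cost over a class of policies, subject to $\Pr(\mathcal V)\le\alpha$, and assume that this problem is feasible. Before each episode, a planner solves the same problem jointly over the policy and over all models in the ellipsoid of Theorem 2(b) that have positive definite covariance. We assume that it returns a measurable minimizer whenever its problem is feasible.

**Theorem 3.**

*(a) Let the noise be Gaussian, and let $\mathcal R$ be the right-hand side of (2), under the conditions of Theorem 1. If the certainty-equivalent constraint is met at every step, then the expected number of violations is at most $(\sqrt{\alpha N}+\sqrt{8\mathcal R})^2$.*

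*(b) On the event of Theorem 2, $t_k^+\ge t_k$ for all $k\le N$. Thus every input that meets the tightened constraint meets the true chance constraint. Moreover,*
$$\sum_{k\le N}\min\Big\{1,\frac{(t_k^+-t_k)^2}{\sigma_k^2}\Big\}\le C(1+q)^2D_N^2 .$$

*(c) Let the noise be Gaussian, let the conditions of Theorem 2 hold with $\delta=1/K$, and let $D_N\le\bar D$ almost surely for a constant $\bar D$. Let $c_j$ and $p_j$ be the true expected cost and violation probability of the policy planned for episode $j$. Then*
$$\mathrm E\sum_{j\le K}\big[(c_j-c^\star)_++(p_j-\alpha)_+\big]\le C\bar D\sqrt K .$$

## VI. Conclusions

Two coupled GP recursions, with a leverage cap and a gate that inflates the uncertainty, learn a mean and a state-dependent covariance at the oracle rate. This holds for arbitrary kernels and feedback, provided that the model is exact and the noise obeys a fourth-moment bound. Small mismatch adds only its cumulative square to the bound. The constants in the proofs are conservative, and no simulations are reported. Recursive feasibility, closed-loop stability and the computational cost of planning are not addressed.

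## Appendix: Proofs

The index $k$ is dropped when a single step is considered. Write
$$Q=W^{-1/2}\Sigma_kW^{-1/2},\qquad d'=M(\theta-\hat\theta_{k-1})=(e',X'/2).$$
Since $G\preceq W$, we have $0\prec Q\preceq I+X$. Since $\nu<1$, the matrix $\Sigma_0+\theta_2(x_k)$ is positive definite. Together with the definition of $\nu$, these facts give
$$\|Q\|_{\rm op}\le1+2|d|,\qquad X'\succeq-I,\qquad |d'-d|\le\nu(1+2|d|).\tag{4}$$

### Proof of Lemma 1

Suppose that $A_{k-1}$ is positive and invertible. For any $W$, the operator $A_{k-1}^{-1/2}M(W)^*M(W)A_{k-1}^{-1/2}$ has the same nonzero eigenvalues as $S(W)$. Hence
$$M(W)^*M(W)\preceq\operatorname{tr}S(W)\,A_{k-1}.\tag{5}$$
Since $b\varepsilon\le1/2$, it follows that $A_k\succeq A_{k-1}/2$.

Next, $\operatorname{tr}S(G+\tau I)$ is continuous and nonincreasing in $\tau$, and it tends to zero. This settles Line 1 if $G\succ0$. Otherwise, let $u$ be a unit eigenvector of $G$ for its smallest eigenvalue $-\tau_0\le0$. Then $u^T(\Sigma_0+\theta_2(x_k)-G)u>0$, so $|M(G+\tau I)(\theta-\hat\theta_{k-1})|\to\infty$ as $\tau\downarrow\tau_0$. By (5), the leverage also diverges, and a suitable $\tau$ exists.

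If $W\ne G$ or $|d|>1/4$, the claimed bound on $\mathrm{err}_k$ is at least one. Otherwise $Q=I+X$ with $\|X\|_F\le1/2$, and
$$\mathrm{err}_k\le e^TQ^{-1}e+\|Q^{-1}-I\|_F^2\le2|e|^2+4\|X\|_F^2\le16|d|^2.\qquad\blacksquare$$

### Proof of Lemma 2

Set $C_0=63+10\kappa$ and $b=34C_0+1$. Let $\chi$ be the indicator of acceptance, and let $p=\mathrm E_k(1-\chi)$.

*The increment.* On acceptance, expanding the square gives
$$V_k=V_{k-1}+|d'|^2-2\langle d',\zeta\rangle+\langle\zeta,MA_k^{-1}M^*\zeta\rangle,$$
and the last term is at most $J$. On rejection, $V_k=V_{k-1}-b|d'|^2$. Therefore $\mathcal E_k-\mathcal E_{k-1}\le U+\frac14|d|^2$, where
$$U=\chi\big(|d'|^2-2\langle d',\zeta\rangle\big)-(1-\chi)\,b|d'|^2+\min(J,1).$$
By (5), $|d'|^2\le\varepsilon V_{k-1}$. By the Cauchy–Schwarz inequality, $\langle d',\zeta\rangle^2\le V_{k-1}J$. Thus
$$|U|\le b\varepsilon V_{k-1}+2\sqrt{V_{k-1}}+1.\tag{6}$$
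By induction and (4), each $\mathcal E_k$ is a bounded random variable.

*The gate.* The vector $v=W^{-1/2}\Sigma_k^{1/2}\xi_k$ has conditional mean zero and covariance $Q$. Assumption 1 gives $\mathrm{Var}_k(v^TZv)\le\kappa\|Q\|_{\rm op}^2\|Z\|_F^2$. Moreover,
$$\zeta=d+\Big(v,\ \tfrac12\big[ee^T+ev^T+ve^T+vv^T-Q\big]\Big).\tag{7}$$
For a unit vector $u=(u_1,Z)$, this gives
$$\langle u,\zeta\rangle=\langle u,d\rangle+\tfrac12e^TZe+(u_1+Ze)^Tv+\tfrac12(v^TZv-\operatorname{tr}ZQ).$$
Bounding each term with (4), we obtain
$$\mathrm E_k\langle u,\zeta\rangle^2\le C(1+|d|^4).\tag{8}$$
Summing over an eigenbasis of $S$ yields $\mathrm E_kJ\le C\ell(1+|d|^4)$. Since $\min(1,t)\le\sqrt t$ and $\ell\le\varepsilon$,
$$p\le\mathrm E_k\min(J,1)\le C\ell+C\sqrt\varepsilon\,|d|^2.\tag{9}$$

*The coupling.* Define $a\ge0$, $\omega$ and $R$ by
$$a^2=e^TX'_+e,\qquad \omega=e^TX'_+v,\qquad R=(e'-\tfrac12X'_-e)^Tv+\tfrac14(v^TX'v-\operatorname{tr}X'Q).$$
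Substituting (7), and then using $X'_-\preceq I$, gives
$$\begin{aligned}|d'|^2-2\langle d',\zeta\rangle&=|d'-d|^2-|d|^2+\tfrac12e^TX'_-e-2R-\tfrac12(a^2+2\omega)\\&\le|d'-d|^2-\tfrac12|d|^2-2R-\tfrac12(a^2+2\omega).\end{aligned}\tag{10}$$

Both $R$ and $\omega$ have conditional mean zero. Put $s=|d|+\nu$. By (4) and $\nu\le1/4$, we have $|d'|\le2s$, and so $\|X'\|_F\le4s\le2(1+2|d|)$. Since $(1+2|d|)^2\le5(1+|d|^2)$,
$$\begin{aligned}\mathrm E_kR^2&\le(\tfrac52+\sqrt\kappa)^2s^2(1+2|d|)^2\le C_0s^2(1+|d|^2),\\ \mathrm E_k\omega^2&\le\|Q\|_{\rm op}\|X'\|_F\,a^2\le C_0a^2(1+|d|^2).\end{aligned}\tag{11}$$

The bias that the gate induces in $R$ satisfies
$$\mathrm E_k[-2\chi R]=2\mathrm E_k[(1-\chi)R]\le2\sqrt{p\,\mathrm E_kR^2}\le\tfrac18(|d|^2+\nu^2)+16C_0\,p(1+|d|^2).$$
For $\omega$, use $\mathrm{Var}_k\chi=p(1-p)$ and complete the square:
$$\mathrm E_k[\chi(a^2+2\omega)]\ge(1-p)a^2-2a\sqrt{p(1-p)C_0(1+|d|^2)}\ge-C_0\,p(1+|d|^2).$$

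*Part (a).* In the rejection term of $U$, use $|d'|^2\ge\frac12|d|^2-|d'-d|^2$. Collecting the bounds gives
$$\begin{aligned}\mathrm E_kU\le{}&b|d'-d|^2-\tfrac12(1-p+bp)|d|^2+\tfrac18(|d|^2+\nu^2)\\&+17C_0\,p(1+|d|^2)+\mathrm E_k\min(J,1).\end{aligned}$$
The terms in $p|d|^2$ cancel by the choice of $b$. By (4), $|d'-d|^2\le2\nu^2+8\nu_0^2|d|^2$. With (9), and for small enough $\nu_0$ and $\varepsilon_0$, we obtain
$$\mathrm E_kU\le-\big(\tfrac38-8b\nu_0^2-C\sqrt\varepsilon\big)|d|^2+C(\ell+\nu^2)\le-\tfrac13|d|^2+C(\ell+\nu^2).\tag{12}$$
This proves (a).

*Part (b).* Now $d'=d$ and $s=|d|$. By (6), we have $\lambda|U|\le c_2\le1$, and also $\lambda\le c_2$. Hence
$$\log\mathrm E_k\exp(\lambda U)\le\lambda(\mathrm E_kU+\lambda\mathrm E_kU^2).$$

If $|d|\le1$, then (8) gives
$$\lambda\mathrm E_kU^2\le3c_2\big(b^2|d|^4+4\mathrm E_k\langle d,\zeta\rangle^2+\mathrm E_kJ\big)\le Cc_2(|d|^2+\ell).$$

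If $|d|>1$, then (10) gives $U_+\le2|R|+\omega^2/(2a^2)+1$, where the middle term is absent if $a=0$. By (11), $\mathrm E_kU_+\le C|d|^2$. Therefore
$$\lambda\mathrm E_kU^2\le c_2\mathrm E_k|U|=c_2(2\mathrm E_kU_+-\mathrm E_kU)\le Cc_2|d|^2-c_2\mathrm E_kU .$$

In both cases, (12) gives $\mathrm E_kU+\lambda\mathrm E_kU^2\le-\frac14|d|^2+C_1\ell$ for small enough $c_2$ and large enough $C_1$. This proves (b). $\blacksquare$

The constants $C_1$ and $c_2$ remain valid when $\varepsilon_0$ is decreased. From here on, we also require
$$\varepsilon_0\le\min\Big\{\frac{c_2}{4b},\ \frac1{30bC_1}\Big\}.\tag{13}$$

### Proof of Lemma 3

Fix a sample path, and restrict all operators to the finite-dimensional span of the ranges of $M_1^*,\dots,M_k^*$. Let $P_i=(A_i+A_i^\circ)/2$. Then
$$P_i\preceq P_{i-1}+\tfrac12M_i^{\circ*}M_i^\circ+\tfrac12M_i^*M_i,$$
and $P_{i-1}$ dominates both $A_{i-1}/2$ and $A_{i-1}^\circ/2$. For $Z\succeq0$ and $t\ge0$, the quantity $\log\det(P+tZ)-\log\det P$ is nonincreasing in $P$, concave in $t$, and at most $t\operatorname{tr}P^{-1}Z$.

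If $\Sigma_i\preceq2W_i$, then (1) gives $M_i^*M_i\preceq4M_i^{\circ*}M_i^\circ$. So $\log\det P_i$ increases by at most $5(\Gamma_i-\Gamma_{i-1})$.

Otherwise, (4) gives $|d_i|>1/2$. Adding the two terms one at a time bounds the increase by $\Gamma_i-\Gamma_{i-1}+\ell_i$, and here $\ell_i\le4\varepsilon|d_i|^2$.

Summing over $i$ and using the concavity of $\log\det$, we obtain
$$\tfrac12(\log\det A_k+\Gamma_k)\le\log\det P_k\le5\Gamma_k+4\varepsilon\sum_{i\le k}|d_i|^2 .$$

On the other hand, an acceptance changes $\log\det A_i$ by $\log\det(I+S_i)\ge\ell_i/2$. A rejection changes it by $\log\det(I-bS_i)\ge-2b\ell_i$. Hence
$$\log\det A_k\ge\tfrac12\sum_{i\le k}\ell_i-(2b+\tfrac12)\varepsilon n_k .$$
Combining the two displays gives
$$\sum_{i\le k}\ell_i\le18\Gamma_k+16\varepsilon\sum_{i\le k}|d_i|^2+(4b+1)\varepsilon n_k\le18\Gamma_k+5b\varepsilon\,\mathcal E_k.\qquad\blacksquare$$

### Proof of Theorem 1

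Since $\mathcal E_0=\|\theta\|^2$, Lemma 2(a) and Lemma 3 give
$$\mathrm E\,\mathcal E_N\le\|\theta\|^2+C_1\mathrm E\sum_{k\le N}\nu_k^2+18C_1\mathrm E\,\Gamma_N+5bC_1\varepsilon\,\mathrm E\,\mathcal E_N .$$
The left-hand side is finite, so (13) lets us absorb the last term. Lemmas 1 and 3 also give, on every path,
$$\sum_{i\le k}\mathrm{err}_i\le(64+10b)\,\mathcal E_k+36\,\Gamma_k/\varepsilon.\tag{14}$$
Taking expectations proves (2). $\blacksquare$

### Proof of Proposition 1

At each state, draw the unknown value of $h$, or of $\Sigma-2$, independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. This prior has Fisher information $\pi^2$, and one observation has Fisher information at most $1/2$.

The van Trees inequality [25] states that the Bayes mean squared error is at least the reciprocal of the prior information plus the expected information in the data. After $i$ visits to a state, that error is therefore at least $1/(\pi^2+i/2)$.

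Clip the learner's estimate of the unknown value to $[-1,1]$. Since $\Sigma\le3$, the quantity $\mathrm{err}_k$ is at least one ninth of the squared error of the clipped estimate. Summing over the states and over $i=0,\dots,n-1$ gives a Bayes risk of at least $p\log(1+n)/(9\pi^2)$. Finally, every model in the support of the prior has
$$\|\theta\|^2+\Gamma_N\le p+p\log(1+n)\le3p\log(1+n).\qquad\blacksquare$$

### Proof of Theorem 2

Let $F_k=\rho^2+(8L/c_2)^2+C_1\sum_{i\le k}\ell_i$. Fix a number $F\ge F_0$, put $\lambda=L/F$, and let $T$ be the first time at which $V_k>2F$. For $k\le T$, (13) gives
$$\lambda\big(b\varepsilon V_{k-1}+2\sqrt{V_{k-1}}+1\big)\le2b\varepsilon_0+4L/\sqrt F\le c_2 .$$
By Lemma 2(b), the process $\exp(\lambda(\mathcal E_k-F_k))$, stopped at $T$, is a nonnegative supermartingale that starts below one. By Ville's maximal inequality, with probability at least $1-\exp(-L)$,
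$$\mathcal E_k\le F_k+F\qquad\text{for all }k\le\min(T,N).$$
On this event, $T\le N$ implies $2F<V_T\le F_T+F$, and so $F_T>F$. Since $F_k$ is nondecreasing, the displayed bound holds for every $k\le N$ with $F_k\le F$.

We have $F_N\le(N+1)F_0$. Apply the argument to $F=2^jF_0$ for $0\le j\le\lceil\log_2(N+1)\rceil$. There are at most $\log_2(4N)$ such values, and for each $k$ one of them lies in $[F_k,2F_k)$. Hence, with probability at least $1-\delta$,
$$\mathcal E_k\le3F_k\qquad\text{for all }k\le N .$$

*Part (a).* Lemma 3 and (13) give $F_k\le F_0+18C_1\Gamma_k+F_k/2$. Thus $F_k\le CD_k$, which bounds $\beta_k^2$. The bound on the errors follows from (14).

*Part (b).* The objective in (3) is a nonnegative quadratic. Its value at $\theta$ equals its minimum plus $\|\theta-\bar\theta_k\|_{\bar A_k}^2$. Therefore
$$\|\theta-\bar\theta_k\|_{\bar A_k}^2\le\rho^2+\sum_{i\le k}|d_i|^2\le13F_k\le\beta_k^2,$$
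with $C_\beta=13\max\{64/c_2^2,\,C_1\}$.

*Part (c).* Take $\mathcal I=\{i\le k:\mathrm{err}_i>\eta^2\}$. Its size is bounded by (a). For $i\notin\mathcal I$ we have $W_i\preceq(1+\eta)\Sigma_i$, so (1) gives $M_i^{\circ*}M_i^\circ\preceq(1+\eta)^2M_i^*M_i$. Summing over $i$ and inverting proves the claim. $\blacksquare$

### Proof of Theorem 3

*Part (a).* Let $\mathsf H_k$ be the $L^2$ distance between the square roots of the true and the predicted density. Then $\mathsf H_k^2$ is at most $2$, and at most the Kullback–Leibler divergence of the predicted law from the true one. If $\mathrm{err}_k\le1/4$, the Gaussian formula bounds this divergence by $\mathrm{err}_k$. Thus $\mathsf H_k^2\le8\,\mathrm{err}_k$ in all cases.

By the triangle inequality in $L^2$, the square root of the true violation probability at step $k$ is at most $\sqrt\alpha+\mathsf H_k$. Minkowski's inequality and Theorem 1 give the claim.

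*Part (b).* Theorem 2(b) gives
$$0\le t_k^+-t_k\le2\beta_{k-1}s_k^h+q\beta_{k-1}s_k^g/\sigma_k .$$
Since $\bar A_{k-1}\succeq A_{k-1}$, Lemma 1 gives
$$M_k^*M_k\preceq\ell_k\bar A_{k-1}.\tag{15}$$
It follows that $(s_k^h)^2\le\ell_k\,w^TW_kw$ and $(s_k^g)^2\le4\ell_k(w^TW_kw)^2$.

If $\mathrm{err}_k\le1/4$, then $W_k\preceq\frac32\Sigma_k$, and so $t_k^+-t_k\le3(1+q)\beta_N\sqrt{\ell_k}\,\sigma_k$. There are at most $CLD_N$ other steps. The claim follows from $\sum_k\ell_k\le\beta_N^2\le CD_N$ and $L\le D_N$.

*Part (c).* Condition on the past at the start of episode $j$, and suppose that $\theta$ lies in the current ellipsoid. Let $\theta^j$ be the planner's model. Under $\theta^j$, the planned policy has expected cost at most $c^\star$ and violation probability at most $\alpha$. So $(c_j-c^\star)_+$ and $(p_j-\alpha)_+$ are each at most the total variation distance $\Delta_j$ between the trajectory laws under $\theta$ and $\theta^j$.

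For steps $k$ in the episode, put $z_k=|M_k^\circ(\theta^j-\theta)|^2$, and let $Z_j=\min\{1,\sum_kz_k\}$. If $z_k\le1/16$, the Gaussian formula bounds the one-step divergence of the true law from the planner's law by $4z_k$.

Stop the episode just before the first transition at which the running sum of the $z_k$ exceeds $1/16$. Write $\mu_j$ for the conditional mean of $Z_j$ under the true law. By the chain rule, the divergence between the stopped laws is at most $4\mu_j$. The true probability of stopping is at most $16\mu_j$. Couple the stopped trajectories optimally. Pinsker's inequality then gives
$$\Delta_j\le\sqrt{2\mu_j}+16\mu_j\le18\sqrt{\mu_j}.$$
Set $Z_j=0$ if $\theta$ is outside the ellipsoid. The expected number of such episodes is at most $\delta K=1$.

It remains to bound $\sum_jZ_j$ on the event of Theorem 2. Call an episode *regular* if all its steps have $\mathrm{err}_k\le1/4$ and its leverages sum to at most one. By Theorem 2(a), at most $CL\bar D$ episodes are not regular.

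In a regular episode, (15) shows that $\bar A_k$ grows by a factor of at most $\exp(1)$. Both $\theta$ and $\theta^j$ lie in the ellipsoid at the start of the episode. So (1) and (15) give
$$z_k\le\tfrac94\,\ell_k\|\theta^j-\theta\|^2_{\bar A_{k-1}}\le25\beta_N^2\ell_k .$$
Hence $\sum_jZ_j\le C\bar D^2$ on this event, and $\mathrm E\sum_jZ_j\le C\bar D^2+1$. The Cauchy–Schwarz inequality over the $K$ episodes completes the proof. $\blacksquare$
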